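# Exact Permutation Tests for the Fit of a Linear Regression Model with Residuals Ordered by Fitted Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The fit of a linear model can be checked by summing the residuals in the order of the fitted values. Blagus, Peterlin and Stare showed that permuting the residuals reproduces the limiting distribution of this process when the number of covariates is fixed and the errors are i.i.d. with finite variance. We construct a version of their processes for which the agreement is exact. The observed and the permuted processes are exchangeable for every sample size, design and coefficient vector, and for all exchangeable errors. In fixed dimension the new and the original tests return the same p-value with probability tending to one. The Gaussian limit and the local power persist when the number of covariates grows, up to $p=o(n)$. A variant is both exact under exchangeability and asymptotically valid under heteroscedasticity. We also give a design with two covariates on which the worst-case size of the original test tends to one.

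## 1 Introduction

A regression analysis can be trusted only if the assumed form of the mean is adequate. We consider the null hypothesis $H_0$ that, for some $\theta$,
$$Y=X\theta+\epsilon ,\tag{1}$$
where $X$ is a fixed $n\times p$ matrix of full rank, with rows $x_i^T$ and first column $\mathbf 1$. A common check uses the least-squares residuals $e_i$, fitted values $\hat Y_i$ and residual variance $\hat\sigma^2$ to form
$$W^0(t)=\frac1{\sqrt{n\hat\sigma^2}}\sum_{i=1}^ne_i\,\mathbb 1(\hat Y_i\le t).\tag{2}$$

Blagus, Peterlin and Stare (2019), henceforth BPS, compare $W^0$ with processes $W^1,\dots,W^K$ obtained by permuting the residuals and refitting. Their Theorem 1 assumes fixed $p$, i.i.d. errors with finite variance and a regular design. It states that $W^0$ and, given the data, $W^k$ have the same Gaussian limit. This gives no guarantee at a particular sample size, and it covers neither many covariates nor unequal variances.

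We remove these three restrictions by a modification that is asymptotically negligible in the setting of BPS. The obstacle to exactness is that the ordering must estimate $\theta$, so $\theta$ cannot simply be projected out. We regress the outcome on the design and its permuted copies together, and order by the *sum* of the estimated coefficient vectors. This sum estimates $\theta$, and its value does not depend on which copy generated the data.

Theorem 1 proves exactness in finite samples. Theorem 2 gives the limit of BPS for growing $p$, the equivalence with their processes for bounded $p$, and validity under heteroscedasticity. Proposition 1 shows that the original test has no comparable guarantee. Propositions 2 and 3 concern power.

### 1.1 Existing approaches

Cumulative residual processes were studied by Su and Wei (1991), Stute (1997), Stute et al. (1998) and Lin et al. (2002), and recently for mixed models by Peterlin (2026a). For non-normal errors these calibrations are asymptotic, with $p$ fixed. Tan and Zhu (2019) and Tan et al. (2022) treat related processes in more general models, with $p$ growing more slowly than $n^{1/3}$. Tan et al. (2026) allow much larger $p$ in sparse models.

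With normal errors, residuals and fitted values are independent and exact tests are available (Milliken and Graybill, 1970; see also Shah and Bühlmann, 2018). The closest result to ours is that of Peterlin (2026b), who calibrates cumulative residual processes exactly by random rotations. His argument needs spherically symmetric errors, which for independent errors means normality.

For exchangeable errors, finite-sample tests of regression coefficients were given by Lei and Bickel (2021), Guan (2024), Wen et al. (2025) and Li et al. (2026). We take the regression on permuted copies of the design from Guan and from Wen et al. Lei and Bickel already use contrasts on which the nuisance coefficients have equal effects. In all these tests the nuisance coefficients drop out of the comparison, whereas (2) needs an estimate of them. A separate pilot sample could supply it, but the residuals of that sample would be lost. The summed coefficients avoid this loss.

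We also use cross-fitting (see Chernozhukov et al., 2018) and prepivoting (Beran, 1988), which Chung and Romano (2016) applied to permutation tests. Molnár and Madari (2026) study the effect of heteroscedasticity on other permutation-based specification tests.

## 2 The exact goodness-of-fit tests and their asymptotic convergence

After fixing notation we define the tests and list the assumptions for the limit theory. We then state the results under the null and the alternative hypotheses. All proofs are in the Supplementary material below.

### 2.1 Notation

Let $P=X(X^TX)^{-1}X^T$ and $h=\max_iP_{ii}$, so that $h\ge p/n$. Let $\Pi_0=I$ and let $\Pi_1,\dots,\Pi_K$ be uniform random permutation matrices. Let $S_1,S_2$ be a uniform random split of $\{1,\dots,n\}$ into folds of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The permutations, the split and the data are mutually independent. A subscript $[f]$ selects the rows in $S_f$, and $f'=3-f$.

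The process $W^k$ of BPS is (2) computed from the outcome $\hat Y+\Pi_ke$. Its ingredients are denoted by $e^k$, $\hat Y^k$ and $\hat\sigma_k$. Put
$$a_t=\big(\mathbb 1(x_i^T\theta\le t)\big)_{i\le n},\qquad w_t=(I-P)a_t,\qquad F_n(t)=n^{-1}\mathbf 1^Ta_t .$$
We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the supremum over $t\in[-\infty,\infty]$. Processes converge in distribution with respect to $\|\cdot\|_\infty$, in the sense of van der Vaart and Wellner (1996). This implies Skorokhod convergence.

### 2.2 The proposed tests

Let $X_k=\Pi_k^TX$ for $k=0,\dots,K$. In each fold solve
$$\min_{b_0,\dots,b_K\in\mathbb R^p}\Big\|Y_{[f]}-\sum_{k=0}^KX_{k[f]}b_k\Big\|^2 .\tag{3}$$
Let $H_f$ be the hat matrix of (3) and $Q_f=I-H_f$. Let $H$ and $Q$ be the $n\times n$ matrices acting as $H_f$ and $Q_f$ on each fold. The residuals are $r=QY$, and $\tilde\sigma^2=\|r\|^2/n$.

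Let $\tilde\theta_f=b_0+\dots+b_K$ for a solution of (3). If this sum is not unique, take its value of smallest norm. Each fold is ordered by the estimate from the other fold:
$$\tilde Y^k_{[f]}=X_{k[f]}\tilde\theta_{f'},\qquad \tilde a_t^k=\big(\mathbb 1(\tilde Y_i^k\le t)\big)_{i\le n},\qquad \tilde W^k(t)=\frac{r^T\tilde a_t^k}{\sqrt{n\tilde\sigma^2}},\tag{4}$$
with $0/0=0$. The observed process is $\tilde W^0$. The process $\tilde W^k$ accumulates the permuted residuals $\Pi_kr$ along the estimated mean. No refitting is needed, because $X^T\Pi_kr=0$.

Let $\tilde F^k$ be the empirical distribution function of $\tilde Y^k$. We use the Kolmogorov–Smirnov (KS) statistic $T_k=\|\tilde W^k\|_\infty$ or the Cramér–von Mises (CvM) statistic $T_k=\int(\tilde W^k)^2d\tilde F^k$. The p-value is
$$\tilde q=\frac1{K+1}\Big(1+\sum_{k=1}^K\mathbb 1(T_k\ge T_0)\Big).\tag{5}$$
The same formula applied to $W^0,\dots,W^K$ gives the p-value $\hat q$ of BPS. We consider two variants.

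*The robust test.* Let $g$ be an independent standard normal vector and put
$$M^k(t)=(n\tilde\sigma^2)^{-1/2}\sum_i(Q\tilde a_t^k)_i\,r_ig_i .$$
Let $R_k$ be the probability, over $g$ alone, that the statistic of $(M^k,\tilde F^k)$ is smaller than $T_k$. The p-value $\tilde q_R$ is (5) with $R_k$ in place of $T_k$.

*The paired test.* Regression (3) uses up to $1+(K+1)(p-1)$ degrees of freedom in each fold. To avoid this cost, make the $k$th comparison in (5) using only the two designs $X_0$ and $X_k$ in (3). Call the resulting p-value $\tilde q_2$. Both folds then have residual degrees of freedom whenever $n\ge4p$, whatever $K$ is.

### 2.3 Assumptions

Theorem 1 needs none of the following assumptions. In the limit theory $K$ is fixed, while $p$, $X$ and $\theta$ may depend on $n$.

- **(B1)** The errors are independent with mean zero and variances $\sigma_i^2$, and one of the following holds:
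  - (i) $\sigma_i^2\ge c>0$ and $E|\epsilon_i|^\kappa\le C$ for some $\kappa>2$, uniformly in $i$ and $n$;
  - (ii) $p$ is bounded and the errors have one fixed law with finite positive variance.
- **(B2)** One of the following holds:
  - (i) $h\log(2p)\to0$;
  - (ii) $p=o(n)$ and $x_i=(1,\xi_i^T)^T$, where the $\xi_i$ are realizations of i.i.d. centred vectors with identity covariance and $E\exp\{(b^T\xi_i)^2/C\}\le2$ for all unit vectors $b$.
- **(B3)** $F_n$ converges weakly to a continuous distribution function $F$.
- **(B4)** The following limit exists and is not identically zero:
$$\Gamma(t,s)=\lim_n\frac{w_t^Tw_s}n=\lim_n\Big(F_n(t\wedge s)-\frac1na_t^TX(X^TX)^{-1}X^Ta_s\Big).$$

Assumption (B2)(i) allows any design with $h=O(p/n)$ and $p\log(2p)=o(n)$. Under (B2)(ii) the results hold outside a null set of design sequences, and the covariates may be subjected to any invertible affine map.

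In the setting of BPS, $p$ is fixed and $X^TX/n$ tends to a positive definite matrix along one sequence of rows. Then $h\to0$, so (B2)(i) holds. Assumption (B3) is their continuity condition (A4) for the normalized intercept column, and $\Gamma$ is their covariance function. The condition $\Gamma\not\equiv0$ is used only for statements about p-values.

### 2.4 The constructed processes under the null hypothesis

For $\alpha\in(0,1)$ write $\alpha_K=\lfloor\alpha(K+1)\rfloor/(K+1)$.

**Theorem 1.** *Let (1) hold with an exchangeable vector $\epsilon$. For all $n$, $p$, $K$, $X$ and $\theta$, the pairs $(\tilde W^k,\tilde F^k)$, $k=0,\dots,K$, are exchangeable. Moreover,*
$$\Pr(\tilde q\le\alpha)\le\alpha_K,\qquad \Pr(\tilde q_R\le\alpha)\le\alpha_K,\qquad \Pr(\tilde q_2\le\alpha)\le2\alpha .$$
*The first two bounds are equalities if ties are broken at random.*

**Remark 1.** The proof applies to any function of $(X_k,r,Q,S_1,\tilde\theta_1,\tilde\theta_2)$ that does not depend on the numbering of the observations. It therefore covers the partial model checks of BPS, and statistics that correlate the residuals with powers of the fitted values.

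**Theorem 2.** *Assume $H_0$ and (B1)–(B4).*

*(a) If all errors have variance $\sigma^2$, then $(\tilde W^0,\dots,\tilde W^K)$ converges in distribution to independent copies $(G^0,\dots,G^K)$ of the centred Gaussian process $G$ with covariance $\Gamma$. For $k\ge1$, the conditional law of $\tilde W^k$ given $Y$ converges in probability to the law of $G$.*

*(b) If $p$ is bounded, then $\max_k\|\tilde W^k-W^k\|_\infty\to0$ in probability and $\Pr(\tilde q=\hat q)\to1$.*

*(c) Under (B1)(i), with equal or unequal variances, $\Pr(\tilde q_R\le\alpha)\to\alpha_K$.*

**Remark 2.** Parts (a) and (b) recover the limit theorem of BPS, with the conditional convergence in probability where they state it almost surely. Since $E\|\hat Y-X\theta\|^2=p\sigma^2$, the range $p=o(n)$ is the whole range in which the fitted values are consistent in mean square.

Theorem 1 fails for the original processes, even approximately and even for $p=3$.

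**Proposition 1.** *Let $x_i=(1,\cos\phi_i,\sin\phi_i)^T$ with $\phi_i=2\pi i/n$, fix $\theta$ and $K$, and use the KS statistic. There is a fixed symmetric law of i.i.d. errors for which, under $H_0$,*
$$\Pr\big(\hat q=1/(K+1)\big)\to1 .$$
*The same holds for a sequence of symmetric laws, each with bounded support.*

### 2.5 The constructed processes under the alternative hypothesis

Consider
$$Y=X\theta+\lambda_nm+\epsilon,\qquad X^Tm=0,\quad\|m\|^2=O(n),\quad0\le\lambda_n\le1,\tag{6}$$
with nonrandom $m$, and suppose that $D_n(t)=n^{-1}a_t^Tm\to D(t)$ for every $t$. Let $q^\circ$ be the p-value computed from $F_n$ and the processes $n^{-1/2}w_t^T\Pi_k(Y-X\theta)$. This is the exact permutation test one could use if $\theta$ were known.

**Proposition 2.** *Assume (B1)–(B4), a common variance $\sigma^2$ and $\lambda_n=n^{-1/2}$. Then $(\tilde W^0,\dots,\tilde W^K)$ converges in distribution to $(G^0+D/\sigma,G^1,\dots,G^K)$, and $\Pr(\tilde q=\tilde q_2=q^\circ)\to1$. With probability tending to one, $q^\circ$ also equals $\tilde q_R$ under (B1)(i), and equals $\hat q$ if $p$ is bounded.*

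**Proposition 3.** *Assume (B1)–(B4), $\sqrt n\lambda_n\to\infty$ and $D\not\equiv0$. Then $\Pr\big(\tilde q=\tilde q_2=1/(K+1)\big)\to1$.*

## 3 Discussion

Residuals ordered by an estimated mean can be calibrated exactly without normality, and with no loss of limiting local power. Summing the coefficients gives exactness, and Theorem 1 would hold without the split. The split makes the ordering of each fold independent of that fold's errors, which is what permits $p=o(n)$.

The price is paid in degrees of freedom. With $K=19$ and $p=3$, a generic design needs $n\ge84$ for both folds to have nonzero residuals. The paired test needs only $n\ge12$, but its finite-sample guarantee is $2\alpha$. We have not studied power in small samples or for $p$ proportional to $n$, although Theorem 1 controls the size in both cases.

## Supplementary material: proofs

### S.1 Proof of Theorem 1

Fix $\theta$, and apply (3) to the outcome $X_j\theta+\epsilon$ for any $j$. Its solutions are the solutions for the outcome $\epsilon$ with $\theta$ added to $b_j$. Hence $r=Q\epsilon$, and $\tilde\theta_f$ is the shortest vector in the affine set
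$$\theta+\Big\{\sum_kb_k:\ (b_0,\dots,b_K)\text{ solves (3) for the outcome }\epsilon\Big\}.$$
Neither quantity depends on $j$ or on the order in which the designs are listed. Therefore
$$(\tilde W^k,\tilde F^k,R_k)=\Phi_\theta\big(X_k;\ X_0,\dots,X_K;\ \epsilon,S_1\big)$$
for a single map $\Phi_\theta$ that is symmetric in the list $X_0,\dots,X_K$. This map is unchanged when the observations are renumbered in all its arguments. For $R_k$, this uses the exchangeability of $g$.

Renumber the observations by an independent uniform permutation $\Sigma$. The matrices $\Sigma\Pi_k^T$, $k=0,\dots,K$, are i.i.d. uniform. Given these matrices, the renumbered pair $(\epsilon,S_1)$ keeps its original law, so it is independent of them. After renumbering, the designs are thus i.i.d. and independent of the remaining arguments. This proves exchangeability. With random tie-breaking the ranks of $T_0$ and $R_0$ are uniform, and counting ties as in (5) can only increase the p-values.

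For $\tilde q_2$ we use the counting argument of Barber et al. (2021) and Guan (2024). For $j\ne k$, let $T_j^{jk}$ and $T_k^{jk}$ be the two statistics obtained from the designs $X_j,X_k$. As shown above, they are the same for the outcomes $X_j\theta+\epsilon$ and $X_k\theta+\epsilon$. Put
$$q_j=\frac1{K+1}\Big(1+\sum_{k\ne j}\mathbb 1(T_k^{jk}\ge T_j^{jk})\Big).$$
Then $q_0=\tilde q_2$, and the $q_j$ are exchangeable by the same renumbering.

Suppose $N\ge1$ indices have $q_j\le\alpha$. Each pair of them contributes at least one indicator, so $N+\binom N2\le N\alpha(K+1)$. Hence $N\le2\alpha(K+1)$, and $\Pr(q_0\le\alpha)=EN/(K+1)\le2\alpha$. ∎

### S.2 The augmented design

In S.2–S.6 we assume (6) and (B1)–(B4). The null hypothesis is the case $m=0$. Constants may depend on $K$. Write $w_t^k=\Pi_k^Tw_t$.

We use two facts about a uniform permutation $\pi$. First, for vectors $c_{ij}$, the variance formula of Hoeffding (1951) gives
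$$E\Big\|\sum_ic_{i\pi(i)}-\frac1n\sum_{i,j}c_{ij}\Big\|^2\le\frac1{n-1}\sum_{i,j}\|c_{ij}\|^2.\tag{7}$$
In particular, $E(w^T\Pi v)^2\le\|w\|^2\|v\|^2/(n-1)$ if $w$ or $v$ has sum zero.

Second, let $A_{ij}$ be symmetric $d\times d$ matrices with $\sum_{i,j}A_{ij}=0$, $\|A_{ij}\|\le h$ and $n^{-1}\|\sum_{i,j}A_{ij}^2\|\le h$. By Mackey et al. (2014, Corollary 10.3), for a universal $c>0$,
$$\Pr\Big(\Big\|\sum_iA_{i\pi(i)}\Big\|\ge x\Big)\le2d\exp\{-cx^2/(h+hx)\}.\tag{8}$$

Choose $U$ so that $(n^{-1/2}\mathbf 1,U)$ is an orthonormal basis of the column space of $X$. Put
$$B=(n^{-1/2}\mathbf 1,\Pi_0^TU,\dots,\Pi_K^TU).$$
Then $H_f$ projects onto the columns of $B_{[f]}$, and the rows of $B$ satisfy $\|B_i\|^2\le(K+1)h$. Let $\mathcal E$ be the event that all eigenvalues of $B_{[f]}^TB_{[f]}$ are at least $1/4$ for both folds. This event does not depend on the choice of $U$.

**Lemma 1.** *$h\to0$ and $\Pr(\mathcal E)\to1$.*

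*Proof.* We show that $\|B_{[f]}^TB_{[f]}-I/2\|\to0$ in probability. As $K$ is fixed, we may argue block by block.

Assume (B2)(i), which gives $h\to0$. Condition on the permutations, and let $z_i$ be the rows of $(n^{-1/2}\mathbf 1,\Pi_k^TU)$. The indicator of $S_f$ is a uniform permutation of a fixed 0–1 vector $\chi$ with mean $\bar\chi\to1/2$. The matrices $A_{ij}=(\chi_j-\bar\chi)z_iz_i^T$ satisfy the conditions of (8), because $\|z_i\|^2\le h$ and $\sum_iz_iz_i^T=I$. This handles the diagonal and intercept blocks.

For $k<l$, condition on $\Pi_k$ and the split. Let $u_j$ and $u_i^k$ be the rows of $U$ and $\Pi_k^TU$. The $(k,l)$ block is $\sum_iC_{i\pi(i)}$, where $C_{ij}=\mathbb 1(i\in S_f)u_i^ku_j^T$. Take
$$A_{ij}=\begin{pmatrix}0&C_{ij}\\C_{ij}^T&0\end{pmatrix}.$$
These matrices sum to zero since $\sum_ju_j=0$. Their norms are at most $h$, and $n^{-1}\|\sum A_{ij}^2\|\le(p-1)/n\le h$. In both applications $d\le2p$, so the bound (8) tends to zero for every $x>0$.

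Assume (B2)(ii). Fix the permutations and the split, and treat the $\xi_j$ as random. Let $\pi_k(i)$ be the original index of row $i$ of $X_k$. For $k\ne l$ consider
$$\sum_{i\in S_f,\ \pi_k(i)\ne\pi_l(i)}\xi_{\pi_k(i)}\xi_{\pi_l(i)}^T .$$
Each term shares a vector with at most two others, so the terms fall into three classes of independent centred terms. Apply the scalar Bernstein inequality to the bilinear form in each class. Then take a union bound over pairs of points in a $1/4$-net of the sphere. The norm of the sum exceeds $\eta n$ with probability at most $6\cdot81^pe^{-c_\eta n}$, which is summable in $n$.

The same net argument gives summable bounds, at level $\eta n$, for $\max_j\|\xi_j\|^2$ and for the norms of $\sum(\xi_j\xi_j^T-I)$ and $\sum\xi_j$ over any fixed index set. The bounds are uniform in the permutations and the split. By Fubini's theorem, for almost every design sequence the conditional probabilities of these events tend to zero for all rational $\eta>0$.

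The expected number of $i$ with $\pi_k(i)=\pi_l(i)$ is one, and each such term has norm $o(n)$. Thus the rows $n^{-1/2}(1,\xi_{\pi_0(i)}^T,\dots,\xi_{\pi_K(i)}^T)$, $i\in S_f$, have Gram matrix $I/2+o_P(1)$. The full sample has mean $o(1)$ and covariance $I+o(1)$ in norm. Centring and whitening therefore turn these rows into $B_{[f]}$ through a matrix $I+o(1)$. They also give $h\le C(1+\max_j\|\xi_j\|^2)/n\to0$. ∎

It follows that $\operatorname{rank}H\le Cp=o(n)$, and that $\max_iH_{ii}\le4(K+1)h$ on $\mathcal E$.

**Lemma 2.** *If $v$ is nonrandom, $X^Tv=0$ and $\|v\|^2=O(n)$, then $\|H\Pi_k^Tv\|^2=o_P(n)$ for each $k$.*

*Proof.* Put $v^k=\Pi_k^Tv$. Applied to the split, (7) gives
$$E\Big\|B_{[f]}^Tv^k_{[f]}-\frac{|S_f|}nB^Tv^k\Big\|^2\le(K+1)h\|v\|^2 .$$
The intercept component and block $k$ of $B^Tv^k$ vanish. Block $l\ne k$ is $U^T\Pi_l\Pi_k^Tv$. By (7) its mean square is at most $(p-1)\|v\|^2/(n-1)\le h\|v\|^2$. Hence $E\|B_{[f]}^Tv^k_{[f]}\|^2\le Ch\|v\|^2$. On $\mathcal E$ we have $\|H_fv^k_{[f]}\|^2\le4\|B_{[f]}^Tv^k_{[f]}\|^2$, and Lemma 1 completes the proof. ∎

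### S.3 The ordering and the oscillations

By (B3), $\|F_n-F\|_\infty\to0$. For an integer $J$ choose $-\infty=t_0<\dots<t_J=\infty$ with $F(t_j)=j/J$, and call the intervals $[t_{j-1},t_j]$ cells. For large $n$,
$$\|w_t-w_{t_{j-1}}\|^2\le\|a_t-a_{t_{j-1}}\|^2\le2n/J\qquad\text{for all }t\text{ in cell }j.\tag{9}$$

**Lemma 3.** *Let $c_t^k=Q\tilde a_t^k-w_t^k$. Then $\sup_t\|\tilde a_t^k-\Pi_k^Ta_t\|^2$ and $\sup_t\|c_t^k\|^2$ are $o_P(n)$. In particular, $\|\tilde F^k-F\|_\infty\to0$ in probability.*

*Proof.* Put $\zeta=\lambda_nm+\epsilon$. We have $E\|H\epsilon\|^2\le Cp$, and Lemma 2 applies to $m$. Thus $\|H\zeta\|^2=o_P(n)$.

On $\mathcal E$, regressing $\zeta_{[f]}$ on $B_{[f]}$ gives unique coefficients $\beta=(\beta_*,\beta_0,\dots,\beta_K)$, with $\|\beta\|^2\le4\|H\zeta\|^2$. Since permutations fix $\mathbf 1$,
$$X(\tilde\theta_f-\theta)=n^{-1/2}\beta_*\mathbf 1+U\sum_k\beta_k .$$
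Hence $\|X(\tilde\theta_f-\theta)\|^2\le(K+1)\|\beta\|^2=o_P(n)$.

For any $b$ and $\eta>0$, the number of $i$ with $\mathbb 1(x_i^Tb\le t)\ne\mathbb 1(x_i^T\theta\le t)$ is at most
$$\eta^{-2}\|X(b-\theta)\|^2+n\sup_s\{F_n(s+\eta)-F_n(s-\eta)\}.\tag{10}$$
The first claim follows because $F$ is uniformly continuous.

Since $Q\Pi_k^TP=0$,
$$c_t^k=Q(\tilde a_t^k-\Pi_k^Ta_t)-Hw_t^k .$$
By Lemma 2, $\|Hw_t^k\|^2=o_P(n)$ at each grid point. By (9), on letting $J\to\infty$, this holds uniformly in $t$. ∎

For a process $Z$ put $\omega_J(Z)=\max_j\sup_{t\in[t_{j-1},t_j]}|Z(t)-Z(t_{j-1})|$. We say that $Z$ has *small oscillations* if $\lim_J\limsup_n\Pr(\omega_J(Z)>\eta)=0$ for every $\eta>0$.

**Lemma 4.** *Let $\epsilon'$ be a subvector of $\epsilon$ and $A$ a nonrandom orthogonal projection with $\operatorname{rank}(I-A)\le Cp$. Let $b_t$ be nonrandom 0–1 vectors, nondecreasing in $t$, with at most $2n/J$ coordinates changing in each cell. Then $Z(t)=n^{-1/2}b_t^TA\epsilon'$ satisfies*
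$$\lim_J\limsup_n\sup\Pr(\omega_J(Z)>\eta)=0,$$
*where the supremum is over all such choices.*

*Proof.* Under (B1)(i), the Marcinkiewicz–Zygmund and Minkowski inequalities give
$$E|v^T\epsilon'|^\kappa\le C\|v\|^\kappa\qquad\text{for all nonrandom }v.\tag{11}$$
So a sum of any $l$ coordinates of $A\epsilon'$ has $\kappa$th absolute moment at most $Cl^{\kappa/2}$.

List the $N\le2n/J$ coordinates of a cell in order of entry. Every initial segment is a union of dyadic blocks, at most one of each length. The largest absolute initial sum therefore has $L^\kappa$ norm at most
$$C\sum_{j\ge0}2^{j/\kappa}(N2^{-j})^{1/2}\le C'\sqrt N .$$
Summing over the cells gives $E\omega_J(Z)^\kappa\le CJ^{1-\kappa/2}$.

Under (B1)(ii), write $A\epsilon'=\epsilon'-(I-A)\epsilon'$. The first term gives partial sums of i.i.d. variables, for which the claim is the tightness part of Donsker's theorem. The second contributes at most $(2/J)^{1/2}\|(I-A)\epsilon'\|$ to $\omega_J$, and $E\|(I-A)\epsilon'\|^2$ is bounded. ∎

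### S.4 Expansion and Gaussian limit

Put $V^k(t)=n^{-1/2}w_t^T\Pi_k\epsilon$. By Lemma 4, applied given $\Pi_k$, this process has small oscillations. Let $\mathcal G_f$ be the σ-field generated by the permutations, the split and $\epsilon_{[f']}$. Given $\mathcal G_f$, the vectors $\tilde a^k_{t[f]}$ and $c^k_{t[f]}$ are fixed, and the errors in $S_f$ are independent with their original laws.

**Lemma 5.** *Uniformly in $t$,*
$$\tilde\sigma\tilde W^k(t)=V^k(t)+\mathbb 1(k=0)\sqrt n\lambda_nD_n(t)+o_P(1+\sqrt n\lambda_n).\tag{12}$$
*The processes defining $q^\circ$ have the same expansion.*

*Proof.* Since $r=Q(\lambda_nm+\epsilon)$,
$$\tilde\sigma\tilde W^k(t)=n^{-1/2}(w_t^k+c_t^k)^T(\lambda_nm+\epsilon).$$
By Lemma 3, $\sup_t|m^Tc_t^k|=o_P(n)$. For $k=0$ we have $m^Tw_t^k=nD_n(t)$. For $k\ge1$, (7) gives $m^Tw_t^k=O_P(\sqrt n)$ at each $t$, and (9) then gives $o_P(n)$ uniformly.

It remains to treat $Z(t)=n^{-1/2}\epsilon^Tc_t^k$. Given $\mathcal G_f$, the contribution of fold $f$ has mean zero and variance at most $C\|c^k_{t[f]}\|^2/n=o_P(1)$. So $Z(t)\to0$ in probability for each $t$. Also,
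$$Z(t)=\sum_fn^{-1/2}(\tilde a^k_{t[f]})^TQ_f\epsilon_{[f]}-V^k(t).$$
By Lemma 3, $\tilde a^k_{t[f]}$ meets the cell condition of Lemma 4 on a $\mathcal G_f$-measurable event whose probability tends to one. Applying that lemma given $\mathcal G_f$ shows that $Z$ has small oscillations. Hence $\|Z\|_\infty=o_P(1)$.

For the processes defining $q^\circ$, omit $c_t^k$ throughout. ∎

By a diagonal argument and (9), every subsequence has a further subsequence along which
$$n^{-1}\sum_i\sigma_i^2\to\bar\sigma^2,\qquad n^{-1}\sum_i\sigma_i^2w_{ti}w_{si}\to\Gamma_0(t,s)\quad\text{for all }t,s.$$
It suffices to prove the results along such subsequences. Put $\Gamma_k=\bar\sigma^2\Gamma$ for $k\ge1$. No $\Gamma_k$ vanishes identically, since the variances are bounded below. With equal variances, all $\Gamma_k$ equal $\sigma^2\Gamma$.

**Lemma 6.** *$(V^0,\dots,V^K)$ converges in distribution to independent centred Gaussian processes with covariances $\Gamma_0,\dots,\Gamma_K$. Their paths are continuous functions of $F(t)$.*

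*Proof.* Since $|(Pa_t)_i|\le\sqrt h\,\|a_t\|$,
$$\max_i|w_{ti}|\le1+\sqrt{nh}=o(\sqrt n).\tag{13}$$
Given the permutations, the covariance of $V^k(t)$ and $V^l(s)$ is $n^{-1}\sum_i\sigma_i^2w^k_{ti}w^l_{si}$. There are three cases.

- For $k=l=0$ it tends to $\Gamma_0(t,s)$.
- For $k=l\ge1$ its mean tends to $\bar\sigma^2\Gamma(t,s)$. By (7) its variance is at most $C\max_iw_{ti}^2/n\to0$.
- For $k<l$, (7) applied to $\Pi_l$ shows that its mean square is $O(1/n)$.

The $\epsilon_i^2$ are uniformly integrable, so (13) gives Lindeberg's condition. The finite-dimensional distributions therefore converge. Small oscillations give asymptotic equicontinuity for the semimetric $|F(t)-F(s)|$, which proves the rest. ∎

Uniform integrability also gives, by truncation and Chebyshev's inequality,
$$\sum_ib_i(\epsilon_i^2-\sigma_i^2)=o_P(1)\quad\text{for nonrandom }b_i\text{ with }\sum_i|b_i|=O(1),\ \max_i|b_i|\to0.\tag{14}$$
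If $\lambda_n\|m\|=O(1)$, it follows that $\tilde\sigma^2=\|\epsilon\|^2/n+o_P(1)\to\bar\sigma^2$ in probability.

*Proof of Theorem 2(a), of Proposition 2 for $\tilde q$ and $\tilde q_2$, and of Proposition 3.* We have $|D_n(t)-D_n(s)|\le C|F_n(t)-F_n(s)|^{1/2}$. So $D_n\to D$ uniformly, and $D$ is a continuous function of $F(t)$. The joint limits now follow from Lemmas 5 and 6.

For the conditional statement we use the argument of Hoeffding (1952). Let $\psi$ be bounded and Lipschitz. The processes $V^1$ and $V^2$ are i.i.d. given $Y$, and they are asymptotically independent by Lemma 6 with $K=2$. Hence $E\{\psi(V^1/\sigma)\mid Y\}$ has mean tending to $E\psi(G)$ and variance tending to zero. By (12) we may replace $V^1/\sigma$ by $\tilde W^1$.

The KS and CvM statistics converge jointly by Lemma 3 and the continuous mapping theorem. The norm of a nonzero centred Gaussian element of a separable Banach space has a continuous distribution (see Davydov et al., 1998, Section 11). The limits of $T_0$ and $T_k$ are independent, so they are almost surely different. Any family of statistics that differs from $(T_k)$ by $o_P(1)$, up to a common factor, thus gives the same p-value with probability tending to one. This yields $\Pr(\tilde q=q^\circ)\to1$. Applying the case $K=1$ to each comparison gives the same for $\tilde q_2$.

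In Proposition 3, (12) shows that $\tilde\sigma\tilde W^k/(\sqrt n\lambda_n)$ converges uniformly in probability to $D$ for $k=0$ and to zero otherwise. Both $\|D\|_\infty$ and $\int D^2dF$ are positive. Hence $T_0>T_k$ with probability tending to one in each comparison. ∎

### S.5 The original processes

*Proof of Theorem 2(b) and of Proposition 2 for $\hat q$.* Let $p$ and $\lambda_n\|m\|$ be bounded. Then $e=\epsilon+\gamma$, where $\gamma=\lambda_nm-P\epsilon$ has norm $O_P(1)$. Also
$$\hat Y^k=X\theta+P\epsilon+P\Pi_ke,\qquad e^k=(I-P)\Pi_ke .$$
Thus $\|\hat Y^k-X\theta\|$ and $\|e^k-\Pi_k\epsilon\|$ are $O_P(1)$, and $\hat\sigma_k^2\to\bar\sigma^2$ in probability.

Put $d_t=(\mathbb 1(\hat Y_i^k\le t))_{i\le n}-a_t$. By (10), $\sup_t\|d_t\|^2=o_P(n)$. So the empirical distribution function of $\hat Y^k$ tends to $F$, and uniformly in $t$
$$\hat\sigma_kW^k(t)=V^k(t)+n^{-1/2}w_t^T\Pi_k\gamma+n^{-1/2}d_t^T\Pi_k\epsilon+o_P(1).$$
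For $k=0$ the second term is $\sqrt n\lambda_nD_n(t)$. For $k\ge1$ it is uniformly $o_P(1)$, by (7) applied given $Y$ and by (9).

For the third term, let $\mathcal D_\eta$ be the nonrandom set of vectors $(\mathbb 1(x_i^Tb\le t))_{i\le n}-a_t$, over all $b$ and $t$, that have at most $\eta n$ nonzero entries. With probability tending to one it contains every $d_t$. Half-spaces in bounded dimension form a VC class. The $L^2$ covering numbers of $\mathcal D_\eta$ at radius $u\le1$ are therefore at most $(C/u)^C$ under every probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.7).

Let $\rho^2$ be the sum of the $\lfloor\eta n\rfloor$ largest $\epsilon_i^2$. Symmetrization and Dudley's entropy bound (ibid., Corollary 2.2.8), applied given $\Pi_k$, yield
$$E\sup_{d\in\mathcal D_\eta}|d^T\Pi_k\epsilon|\le C\,E\Big[\|\epsilon\|\int_0^{\rho/\|\epsilon\|}\sqrt{\log(C/u)}\,du\Big]\le C\big(E\|\epsilon\|^2\,E\rho^2\big)^{1/4}.$$
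For every $M$,
$$E\rho^2/n\le\eta M^2+\max_iE\,\epsilon_i^2\mathbb 1(|\epsilon_i|>M).$$
Letting $\eta\to0$ and then $M\to\infty$ shows that the third term is uniformly $o_P(1)$.

So $\hat\sigma_kW^k$ has the expansion (12), and $\|W^k-\tilde W^k\|_\infty=o_P(1)$. The p-values agree with probability tending to one, as in S.4. ∎

### S.6 The robust test

*Proof of Theorem 2(c) and of Proposition 2 for $\tilde q_R$.* Assume (B1)(i) and $\lambda_n\|m\|=O(1)$. By (11), $E(|r_i|^\kappa\mid\mathcal G_f)\le C$ for $i\in S_f$.

Write $\circ$ for the entrywise product. Given everything except $g$, the process $\tilde\sigma M^k$ is centred Gaussian. Its covariances are the inner products of the vectors $n^{-1/2}(Q\tilde a_t^k)\circ r$. Now
$$(Q\tilde a_t^k)\circ r-w_t^k\circ\epsilon=c_t^k\circ r+w_t^k\circ(\lambda_nQm)-w_t^k\circ(H\epsilon).$$
Each term on the right has squared norm $o_P(n)$:

- For the first, the part in fold $f$ has conditional mean at most $C\|c^k_{t[f]}\|^2$ given $\mathcal G_f$.
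- For the second, use (13).
- For the third, the mean given the permutations and the split is at most $Cn\max_iH_{ii}$.

By (14), applied given the permutations, and the proof of Lemma 6, the conditional covariance of $\tilde\sigma M^k$ therefore converges in probability to $\Gamma_k$.

For fixed $v$, Minkowski's inequality gives
$$E\Big(\Big|\sum_{i\in S_f}v_ir_ig_i\Big|^\kappa\,\Big|\,\mathcal G_f\Big)\le C\,E\Big(\Big(\sum_{i\in S_f}v_i^2r_i^2\Big)^{\kappa/2}\Big|\,\mathcal G_f\Big)\le C\|v\|^\kappa .$$
This is (11) for $(r\circ g)_{[f]}$, the only property used in the first part of the proof of Lemma 4. So $\tilde\sigma M^k$ has small oscillations. By Markov's inequality, the same holds in probability for its conditional law. That law therefore converges in probability to the Gaussian law with covariance $\Gamma_k$.

Let $L_k$ be the continuous distribution function of the statistic of the Gaussian process with covariance $\Gamma_k/\bar\sigma^2$. Pólya's theorem gives $R_k=L_k(T_k)+o_P(1)$. Under $H_0$, Lemmas 5 and 6 show that the $T_k$ are asymptotically independent with distribution functions $L_k$. The $R_k$ thus converge to independent uniform variables, which proves Theorem 2(c).

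In Proposition 2 all $L_k$ equal one nondecreasing function $L$. The limits of $L(T_k)$ and $L(T_0)$ are almost surely different, so $\Pr(\tilde q_R=\tilde q)\to1$. ∎

### S.7 Proof of Proposition 1

Take symmetric errors with $\Pr(|\epsilon_i|>y)=1/\log y$ for $\log y\ge1$. For such tails one error dominates all others (Darling, 1952). Indeed, the $1/\log|\epsilon_i|$ are uniform on $(0,1)$. So the gap between the two largest $\log|\epsilon_i|$, divided by $n$, has a strictly positive limit in distribution. With probability tending to one this gap exceeds $2\log n$.

Let $j$ index the largest $|\epsilon_i|$, and let $\delta_j$ be the $j$th unit vector. Residuals sum to zero, so the KS statistics are unchanged when $Y$ is multiplied by any nonzero number. After dividing by $\epsilon_j$ we may assume $Y=\delta_j+O(n^{-2})$. Here and below, remainders of vectors are entrywise.

For this design $P_{il}=\{1+2\cos(\phi_i-\phi_l)\}/n$, and the absolute row sums of $P$ are at most 3. Fix $k\ge1$. Put $\delta_l=\Pi_k\delta_j$ and $v=\Pi_k(P\delta_j-\mathbf 1/n)$. The index $l$ is uniform and independent of $j$.

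The entries of $v$ are at most $2/n$ in size and sum to zero. By (7), $Pv=O_P(n^{-3/2})$, and the sum of $v$ over a fixed arc of the circle is $O_P(n^{-1/2})$. A finite grid of endpoints then shows that all arc sums of $v$ are uniformly $o_P(1)$. We obtain
$$e^k=(I-P)\delta_l-v+O_P(n^{-3/2}),\qquad n\hat Y_i^k=1+4\cos\omega\,\cos(\phi_i-\psi)+O_P(n^{-1/2}).$$
Here $\psi$ is the midpoint of the shorter arc between $\phi_j$ and $\phi_l$, and $\omega$ is half its length. In the limit $\omega$ is uniform on $(0,\pi/2)$. Also $n\hat\sigma_k^2\to1$ in probability.

As $\hat Y^k$ lies in the column space of $X$, its upper level sets are arcs with a common centre $\psi+o_P(1)$. Uniformly in the half-width $s\in[0,\pi]$, the sum of $e^k$ over such an arc is
$$\mathbb 1(\phi_l\in\text{arc})-\frac s\pi-\frac2\pi\sin s\,\cos\omega+o_P(1).\tag{15}$$
If the arc misses $\phi_l$, then $s\le\omega+o_P(1)$, and (15) is at most $1/2+1/\pi+o_P(1)$ in absolute value. If it contains $\phi_l$, then $s\ge\omega-o_P(1)$, and (15) lies between $-2/\pi$ and $1-\omega/\pi$ up to $o_P(1)$. Hence
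$$\|W^k\|_\infty\le\max\{1/2+1/\pi,\ 1-\omega/\pi\}+o_P(1).$$
The limit of the right side is almost surely smaller than one.

For the observed process, $e=(I-P)\delta_j+O(n^{-2})$ and $\hat Y=P\delta_j+O(n^{-2})$. So (15) holds with $l=j$ and $\omega=0$. Taking $s$ small gives $\|W^0\|_\infty\ge1-o_P(1)$. The observed statistic therefore exceeds all $K$ permuted statistics with probability tending to one.

Finally, truncate the errors symmetrically at a level so large that none of the $n$ errors is changed with probability at least $1-1/n$. This gives the laws with bounded support. ∎
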